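# THE LIPSCHITZ EXPONENT OF THE CONTROL-TO-STATE MAP IN STATIC ELASTOPLASTICITY WITH HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control-to-state map of static elastoplasticity with linear kinematic hardening is Lipschitz continuous into $W^{1,p}$ for some $p>2$. We ask how large $p$ can be. For a homogeneous isotropic body with hardening ratio $\theta$, on any Gröger-regular Lipschitz domain with mixed boundary conditions, we show that the critical exponent exceeds $2$ by an amount of exact order $\sqrt\theta$ as $\theta\to0$. The upper bound persists if the controls are smooth tractions on a small boundary patch and the strain is observed only in an interior ball. The reason is a nonlinear Runge theorem: such tractions, if their size is unrestricted, approximate every measurable strain field almost everywhere. In three dimensions, for nonnegative Poisson ratio and $\theta\le1/70$, even the displacement fails to be globally Lipschitz in the maximum norm of any interior ball. On a cube, the $W^{1,p}$-estimate fails for $p>2/(1-\sqrt\theta)$ in every neighborhood of a uniform shear load.

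**Mathematics Subject Classification.** 49K40, 49K20, 74C05, 35B65, 93B05.

**Keywords and phrases.** Static elastoplasticity, Lipschitz continuity, Meyers exponent, Runge approximation, adjoint state.

## 1. INTRODUCTION

This paper studies how strongly the state of static elastoplasticity can react to a change of the load. Betz and Meyer ([5], Thm. 2.4) proved that the solution operator is Lipschitz continuous from $W^{-1,p}$ to $W^{1,p}$ for all $p$ between $2$ and some $\hat p>2$. Their second-order sufficient optimality conditions rest on this estimate, and they assume that the adjoint stress is integrable with an exponent larger than $\hat p/(\hat p-2)$. The number $\hat p$ comes from a perturbation argument [14, 15] designed for rough coefficients and mixed boundary conditions, and it is not quantified.

How large is the exponent when these sources of singularities are absent? Suppose that the material is homogeneous and isotropic, that the controls are smooth tractions, and that the strain is observed in a ball $B$ away from the boundary. In linear elasticity every exponent is then admissible. In plasticity each state still belongs to $W^{1,p}(B)$ for all $p<\infty$.

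We show that the Lipschitz estimate nevertheless breaks down just above $2$ if the hardening is small. Let $\theta=k_1/(2\mu+k_1)$, where $k_1$ is the hardening constant and $\mu$ the shear modulus. In three dimensions, both the supremum $\hat p$ of the admissible exponents and its analogue $p_B$ for the situation just described satisfy

$$2+c\sqrt\theta\ \le\ \hat p,\ p_B\ \le\ \frac{2}{1-\sqrt\theta},$$

with $c>0$ independent of $\theta$. A similar result holds in the plane (Theorem 4.1).

The upper bound comes from a controllability property. Smooth tractions of unrestricted size on an arbitrarily small patch can approximate any measurable strain field almost everywhere (Corollary 3.3). The control can therefore arrange the tangent moduli at will. As a result, the sensitivities of the homogeneous body are dense in the responses of *all* linear composites with the same bulk modulus and with shear moduli between $\theta\mu$ and $\mu$ (Theorem 3.5).

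This has two further consequences. In the plane, we determine $p_B-2$ asymptotically up to a factor $3/2$ (Theorem 5.2). In three dimensions, for nonnegative Poisson ratio and $\theta\le1/70$, the displacement at a generic interior point is not a globally Lipschitz function of the traction (Theorem 5.3). Finally, a separate construction on a cube shows that large loads are not needed there: the $W^{1,p}$-estimate fails arbitrarily close to a uniform shear load, also for adjoint states (Theorem 6.2).

Let us comment on earlier work. Differentiability of the solution operator is studied in [5, 9, 17]. Integrability of solutions of asymptotically linear systems for all exponents is treated in [6]; this concerns single solutions, not their differences. For linear scalar equations in the plane, the limits of gradient integrability go back to Meyers [22], and the sharp exponent was found in [4, 20]. Two-phase examples based on staircase laminates are given in [13, 23]. De Giorgi [10] constructed unbounded solutions of linear systems. In these examples the singularity is built into the coefficients, whereas here the boundary load has to create it. We are not aware of an earlier upper bound for $\hat p$ in terms of the hardening, or of a Runge theorem for static elastoplasticity.

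Section 2 reduces the variational inequality to an equation. Section 3 proves the Runge theorem and identifies the sensitivities, and Section 4 estimates the exponents. Section 5 uses rotationally symmetric inclusions, and Section 6 treats the cube.

### Notation

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius product. We write $\mathbb P e=e^D$ for the deviatoric part and $a\odot b=\frac12(a\otimes b+b\otimes a)$. As in [5], $W_D^{1,p}$ consists of the fields in $W^{1,p}(\Omega;\mathbb R^d)$ that vanish on $\Gamma_D$, and

$$W_D^{-1,p}=(W_D^{1,p'})',\qquad V=W_D^{1,2},\qquad U=L^2(\Gamma_N;\mathbb R^d).$$

A traction $g\in U$ is identified with the functional $\varphi\mapsto\int_{\Gamma_N}g\cdot\varphi\,ds$. The $L^2(\Omega)$ product is $(\cdot,\cdot)$. Generic constants $c$ may depend on $\theta$ unless stated otherwise.

### Statement of the problem

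For $\Sigma=(\sigma,\chi)$ put $\mathcal D\Sigma=\sigma^D+\chi^D$, and let $\mathcal K=\{\Sigma\in L^2(\Omega;\mathbb S^2):|\mathcal D\Sigma|\le\sigma_0\text{ a.e.}\}$. Given $\ell\in V'$, the state $(\Sigma,u)\in\mathcal K\times V$ solves

$$\begin{aligned}(\mathbb C^{-1}\sigma-\varepsilon(u),\tau-\sigma)+k_1^{-1}(\chi,\xi-\chi)&\ge0&&\forall(\tau,\xi)\in\mathcal K,\\ (\sigma,\varepsilon(\varphi))&=\langle\ell,\varphi\rangle&&\forall\varphi\in V.\end{aligned}\tag{VI}$$

Our sign of $\ell$ is opposite to that in [5]. We denote the displacement by $u(\ell)$.

Fix a nonempty relatively open patch $\Gamma_C\subset\Gamma_N$. Let $U_0\subset U$ consist of the restrictions of those smooth fields on $\mathbb R^d$ whose support meets $\partial\Omega$ only in $\Gamma_C$. It carries the norm of $U$. For a ball $B\Subset\Omega$ we define

$$\begin{aligned}\hat p&=\sup\{p\ge2:\ \ell\mapsto u(\ell)\text{ is Lipschitz from }W_D^{-1,p}\text{ to }W_D^{1,p}\},\\ p_B&=\sup\{p\ge2:\ g\mapsto\varepsilon(u(g))\text{ is Lipschitz from }U_0\text{ to }L^p(B;\mathbb S)\}.\end{aligned}$$

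As in [5], Lipschitz continuity is meant globally unless a neighborhood is specified.

### Standing assumption

**Assumption 1.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. Its boundary is the disjoint union of a nonempty relatively open set $\Gamma_N$ and a set $\Gamma_D$ of positive measure. The set $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [14].
2. $\mathbb Ce=2\mu e^D+\kappa(\operatorname{tr}e)I$, and $\mu,\kappa,k_1,\sigma_0$ are positive constants.

We abbreviate

$$\theta=\frac{k_1}{2\mu+k_1},\qquad\theta_3=\theta,\qquad\theta_2=\frac{\theta(\kappa+\mu)}{\kappa+\theta\mu},\qquad\mathbb C_\infty=\mathbb C-2\mu(1-\theta)\mathbb P.$$

## 2. KNOWN AND PRELIMINARY RESULTS

By Theorem 2.2 of [16], the inequality in (VI) is equivalent to the existence of $0\le\lambda\in L^2(\Omega)$ with

$$\sigma=\mathbb C(\varepsilon(u)-\lambda\mathcal D\Sigma),\qquad\chi=-k_1\lambda\mathcal D\Sigma,\qquad\lambda(|\mathcal D\Sigma|-\sigma_0)=0.$$

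Adding the deviators gives

$$(1+(2\mu+k_1)\lambda)\,\mathcal D\Sigma=2\mu\,\varepsilon(u)^D.\tag{2.1}$$

Hence $\mathcal D\Sigma=\Pi(2\mu\varepsilon(u)^D)$, where $\Pi$ is the projection onto the ball of radius $\sigma_0$. It follows that $\sigma=F(\varepsilon(u))$ with

$$F(e)=\mathbb C_\infty e+R(e),\qquad R(e)=(1-\theta)\Pi(2\mu e^D),\qquad|R|\le\sigma_0.\tag{2.2}$$

The map $F$ is smooth off the yield surface $\mathcal Y=\{2\mu|e^D|=\sigma_0\}$. Inside it, $DF=\mathbb C$. Outside it, write $2\mu e^D=\sigma_0N/s$ with $|N|=1$ and $0<s<1$. Then

$$DF(e)=\mathbb C_\infty+2\mu(1-\theta)\,s\,(\mathbb P-N\otimes N).\tag{2.3}$$

At a point with $2\mu e^D=\sigma_0N$, the directional derivative is

$$F'(e;\eta)=\mathbb C\eta-2\mu(1-\theta)(N:\eta)^+N.\tag{2.4}$$

Let $\mathcal A$ be the set of measurable fields of symmetric tensors $\mathbb A$ with $\mathbb C_\infty\le\mathbb A\le\mathbb C$. We call them *composites*. Let $\mathcal A(\ell)$ consist of the composites that equal $DF(\varepsilon(u(\ell)))$ wherever $\varepsilon(u(\ell))\notin\mathcal Y$. Define $L_{\mathbb A}:V\to V'$ by $\langle L_{\mathbb A}v,\varphi\rangle=(\mathbb A\varepsilon(v),\varepsilon(\varphi))$.

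Let $H$ be one of the stress laws $F$, $F'(e(x);\cdot)$ or $\mathbb A(x)$. Each is uniformly Lipschitz and strongly monotone. By Korn's inequality, the equation $(H(\varepsilon(v)),\varepsilon(\cdot))=\ell$ therefore has a unique solution $v\in V$, which is Lipschitz in $\ell\in V'$. In particular, for $\tilde v\in V$,

$$(H(\varepsilon(\tilde v))-r,\varepsilon(\cdot))=\ell\quad\Longrightarrow\quad\|\tilde v-v\|_V\le c\|r\|_{L^2}.\tag{2.5}$$

Part (ii) of the next result is known, see [5, 9, 17].

**Proposition 2.1.** *Let $\ell,h\in V'$.*

(i) *$u(\ell+h)-u(\ell)=L_{\mathbb A}^{-1}h$ for some $\mathbb A\in\mathcal A$.*

(ii) *The directional derivative $u'(\ell;h)$ exists strongly in $V$ and solves $(F'(\varepsilon(u(\ell));\varepsilon(u')),\varepsilon(\cdot))=h$. It equals $L_{\mathbb A}^{-1}h$ for some $\mathbb A\in\mathcal A(\ell)$.*

(iii) *If composites $\mathbb A_n$ converge in measure to $\mathbb A$ and $h_n\to h$ in $V'$, then $L_{\mathbb A_n}^{-1}h_n\to L_{\mathbb A}^{-1}h$ in $V$.*

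*Proof.* For (i), put $DF=\mathbb C$ on $\mathcal Y$ and average $DF$ over the segment between the two strains.

For (ii), let $u'$ solve the stated equation and apply (2.5) to $u(\ell)+tu'$. The residual is $o(t)$ in $L^2$ by dominated convergence. The representation follows from (2.4).

For (iii), use (2.5) with the residual $(\mathbb A_n-\mathbb A)\varepsilon(L_{\mathbb A}^{-1}h)$. ∎

Small hardening does not limit the interior integrability of the states, because $R$ is bounded (*cf.* [6]).

**Proposition 2.2.** *Let $B\Subset\Omega$ be a ball and $2\le q<\infty$. For all $g,h\in U$,*

$$\|u(g+h)-u(g)\|_{W^{1,q}(B)}\le c\big(\|h\|_U+\|h\|_U^{2/q}\big).$$

*In particular, $u(g)$ is continuous in $\Omega$.*

*Proof.* The difference $v$ of the two states satisfies $\operatorname{div}(\mathbb C_\infty\varepsilon(v)+r)=0$ in $\Omega$, with $|r|\le2\sigma_0$ and $\|r\|_{L^2}+\|v\|_V\le c\|h\|_U$. Thus $\|r\|_{L^q}\le c\|h\|_U^{2/q}$. The interior $L^q$-estimate for elliptic systems with constant coefficients gives the inequality. The last assertion follows from $u(0)=0$ and Sobolev embedding. ∎

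## 3. RUNGE APPROXIMATION AND THE SET OF SENSITIVITIES

In this section $D\Subset\Omega$ is a finite union of open balls with disjoint closures. Then $\Omega\setminus\overline D$ is connected. We begin with the linear approximation theorem, proved by the duality argument of Lax [19] and Malgrange [21].

**Lemma 3.1.** *Let $\mathbb A\in\mathcal A$ be constant outside $D$. The restrictions $L_{\mathbb A}^{-1}g|_D$, $g\in U_0$, are dense in*

$$X_{\mathbb A}=\{v\in H^1(D;\mathbb R^d):\operatorname{div}\mathbb A\varepsilon(v)=0\}.$$

*Proof.* Let $f\in H^1(D;\mathbb R^d)'$ annihilate these restrictions, and let $w\in V$ solve $\langle L_{\mathbb A}w,\varphi\rangle=f(\varphi|_D)$. By symmetry, $\int g\cdot w\,ds=0$ for all $g\in U_0$, so $w=0$ on $\Gamma_C$.

Extend $w$ by zero to a small ball centered on $\Gamma_C$. Test functions supported in this ball restrict to elements of $V$, so the extension solves the homogeneous system with constant coefficients. It is analytic and vanishes on an open set. Hence $w=0$ in $\Omega\setminus\overline D$, and $w|_D\in H_0^1(D)$. For $v\in X_{\mathbb A}$, extended to an element of $V$, we obtain $f(v)=\int_D\mathbb A\varepsilon(v):\varepsilon(w)\,dx=0$. ∎

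We pass to the nonlinear problem by a fixed point argument, an idea familiar from approximate controllability of semilinear equations [12]. Our nonlinearity is of leading order. The proof freezes it inside $D$ and uses its boundedness outside $D$, so it needs no unique continuation for the nonlinear system.

**Theorem 3.2.** *Let $u^*\in H^1(D;\mathbb R^d)$ satisfy $\operatorname{div}F(\varepsilon(u^*))=0$ in $D$. There are $g_n\in U_0$ such that $u(g_n)\to u^*$ in $H^1(D;\mathbb R^d)$.*

*Proof.* Put $R^*=R(\varepsilon(u^*))$. Let $\tilde u(g)\in V$ be the solution with traction $g$ for the stress law that equals $\mathbb C_\infty e+R^*$ in $D$ and $F(e)$ elsewhere. This law is Lipschitz and strongly monotone, so $\tilde u$ is continuous in $g$. For $\tau\in L^2(\Omega;\mathbb S)$ let $Z\tau\in V$ solve $(\mathbb C_\infty\varepsilon(Z\tau)+\tau,\varepsilon(\cdot))=0$. Then

$$\begin{aligned}y(g)&:=\big(u^*-\tilde u(g)+L_{\mathbb C_\infty}^{-1}g\big)\big|_D\\ &=\big(u^*-Z(1_DR^*)-Z(1_{\Omega\setminus D}R(\varepsilon(\tilde u(g))))\big)\big|_D\end{aligned}$$

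defines a continuous map $y:U_0\to X_{\mathbb C_\infty}$.

Its range is relatively compact. Indeed, let $|\tau|\le\sigma_01_{\Omega\setminus D}$, and split $\tau$ into its part within distance $\rho$ of $D$ and the remainder. The first part is $O(\sqrt\rho)$ in $L^2$. The image of the remainder under $Z$ is bounded in $H^2(D)$ by interior regularity. Thus the set of all such $Z\tau|_D$ is totally bounded in $H^1(D)$.

Let $\delta>0$. By Lemma 3.1, finitely many open $\delta$-balls with centers $L_{\mathbb C_\infty}^{-1}g_i|_D$, $g_i\in U_0$, cover the closure of the range of $y$. Let $(\rho_i)$ be a subordinate continuous partition of unity. By Brouwer's theorem, the map

$$g\mapsto\sum_i\rho_i(y(g))\,g_i$$

has a fixed point $g$ in the convex hull of the $g_i$. At this point

$$\|\tilde u(g)-u^*\|_{H^1(D)}=\Big\|\sum_i\rho_i(y(g))\big(L_{\mathbb C_\infty}^{-1}g_i-y(g)\big)\Big\|_{H^1(D)}<\delta.$$

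Consequently $\tilde u(g)$ solves the original equation with the residual $1_D(R(\varepsilon(\tilde u(g)))-R^*)$, whose $L^2$-norm is at most $c\delta$. By (2.5), $\|u(g)-\tilde u(g)\|_V\le c\delta$. ∎

**Corollary 3.3.** *For every measurable $e:\Omega\to\mathbb S$ there are $g_n\in U_0$ such that $\varepsilon(u(g_n))\to e$ a.e. in $\Omega$.*

*Proof.* Let $\delta>0$. By the theorems of Lusin and Vitali, there are a set $D$ as above with $|\Omega\setminus D|<\delta$ and a field $e^*$, constant on each ball of $D$, such that $|\{x\in D:|e-e^*|>\delta\}|<\delta$. The displacement $u^*=e^*x$ satisfies the hypothesis of Theorem 3.2. This gives convergence in measure, and a subsequence converges a.e. ∎

No compatibility condition is imposed on $e$. In particular, the plastic zone $\{\lambda>0\}$ can approximate any measurable subset of $\Omega$ in measure. We obtain no bound on the tractions $g_n$.

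Next we show that, on a single strain, the tangent moduli (2.3) can imitate any composite.

**Lemma 3.4.** *Let $\mathbb A$ be a symmetric tensor with $\mathbb C_\infty\le\mathbb A\le\mathbb C$, and let $\eta\in\mathbb S$. Then $\mathbb A\eta$ lies in the closure of $\{DF(e)\eta:e\notin\mathcal Y\}$.*

*Proof.* Write $\mathbb A=\mathbb C_\infty+2\mu(1-\theta)\mathbb B$ with $0\le\mathbb B\le\mathbb P$. Then $b=\mathbb B\eta$ is a deviator and $|b|^2\le b:\eta^D$. If $b=0$, let $s\to0$ in (2.3).

Otherwise put $s=|b|^2/(b:\eta^D)\in(0,1]$, so that $\eta^D-b/s$ is orthogonal to $b$. Choose a unit deviator $N\perp b$ with $\eta^D-b/s\in\mathbb RN$. Then $s(\mathbb P-N\otimes N)\eta=b$. The case $s=1$ is a limit of (2.3). ∎

**Theorem 3.5.** *For every $h\in V'$, with the closure taken in $V$,*

$$\overline{\{u'(g;h):g\in U_0\}}=\{L_{\mathbb A}^{-1}h:\mathbb A\in\mathcal A\}.\tag{3.1}$$

*Consequently, every lower semicontinuous $\Phi:V\to[0,\infty]$ satisfies*

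$$\sup_{\ell\in V',\,t>0}\Phi\Big(\frac{u(\ell+th)-u(\ell)}t\Big)=\sup_{g\in U_0}\Phi(u'(g;h))=\sup_{\mathbb A\in\mathcal A}\Phi(L_{\mathbb A}^{-1}h).\tag{3.2}$$

*Proof.* The right-hand side of (3.1) is closed, since $\mathcal A$ is weakly-$*$ compact and the product of a weakly-$*$ and a strongly convergent sequence converges weakly. Proposition 2.1(ii) therefore gives one inclusion.

Conversely, let $v=L_{\mathbb A}^{-1}h$ and $\delta>0$. Fix a dense sequence in $\mathbb S\setminus\mathcal Y$. By Lemma 3.4 we may define $e(x)$ as its first member with

$$|(DF(e(x))-\mathbb A(x))\,\varepsilon(v)(x)|<\delta.$$

Then $e$ is measurable, and (2.5) gives $\|L_{DF(e)}^{-1}h-v\|_V\le c\delta$. Take $g_n$ from Corollary 3.3 and write $u'(g_n;h)=L_{\mathbb A_n}^{-1}h$ with $\mathbb A_n\in\mathcal A(g_n)$. Since $e$ avoids $\mathcal Y$, we have $\mathbb A_n\to DF(e)$ a.e. Proposition 2.1(iii) completes the proof of (3.1).

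Finally, (3.2) follows from (3.1), Proposition 2.1(i), (ii), and lower semicontinuity. ∎

We apply (3.2) to $\Phi(v)=\|\varepsilon(v)\|_{L^p(B)}$ and $\Phi(v)=\|v\|_{L^\infty(B)}$. If the supremum is infinite for some $h\in U_0$, then the corresponding Lipschitz estimate fails on $U_0$.

## 4. THE LIPSCHITZ EXPONENT

**Theorem 4.1.** *There is $c>0$, depending only on $\Omega$, $\Gamma_D$ and $\mathbb C$, such that for every ball $B\Subset\Omega$*

$$2+c\sqrt\theta\ \le\ \hat p,\ p_B\ \le\ \frac2{1-\sqrt{\theta_d}}.\tag{4.1}$$

*Moreover, for $p>2/(1-\sqrt{\theta_d})$ and every $h\in U\setminus\{0\}$,*

$$\sup_{g\in U_0}\|\varepsilon(u'(g;h))\|_{L^p(B)}=\infty.\tag{4.2}$$

**Remark 4.2.** Let $d=3$. Then $\hat p/(\hat p-2)\ge1/\sqrt\theta$. Conditions (4.7) and (4.16) of [5] thus require the adjoint stress to be integrable with an exponent larger than $1/\sqrt\theta$, however smooth the domain is. For $\theta=1/100$ this exponent exceeds $10$, while $\hat p\le20/9$. The case $\hat p>4$ considered in Remark 4.9 of [5] can occur only if $k_1>2\mu/3$.

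Both bounds use the projection $P$ of $L^2(\Omega;\mathbb S)$ onto $\varepsilon(V)$ that is orthogonal for $(\mathbb C\,\cdot,\cdot)$.

For the upper bound we adapt the staircase laminates of [13, 23]. Fix $h\in V'$ and an orthonormal basis $(e_i)$ of $\mathbb R^d$, and put $N=\sqrt2\,e_1\odot e_2$. For measurable $b:\Omega\to[0,1-\theta]$ define

$$\mathbb A_b=\mathbb C-2\mu b\,N\otimes N\in\mathcal A,\qquad\eta_b=N:\varepsilon(L_{\mathbb A_b}^{-1}h).$$

Since $\mathbb CN=2\mu N$, we have

$$\eta_b=\eta_0+T(b\eta_b),\qquad Tf:=N:P(fN),\qquad\|T\|_{L^2\to L^2}\le1.\tag{4.3}$$

For a unit vector $\nu$, let $z\in\mathbb R^d$ solve $[\mathbb C(N-z\odot\nu)]\nu=0$, and put $m(\nu)=N:(z\odot\nu)$. We use two directions:

- For $\nu_1=e_1$ we have $z=\sqrt2e_2$ and $m(\nu_1)=1$.
- If $d=3$, let $\nu_0=e_3$. Then $z=0$ and $m_0:=m(\nu_0)=0$.
- If $d=2$, let $\nu_0=(e_1+e_2)/\sqrt2$. Then $z=\sqrt2\mu\nu_0/(\kappa+\mu)$ and $m_0=\mu/(\kappa+\mu)$.

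**Lemma 4.3.** *Let $\nu\in\{\nu_0,\nu_1\}$ and $m=m(\nu)$. Suppose that $b$ equals a constant $\beta$ on a measurable set $E$, and that*

$$\frac\beta{1-m\beta}=s\frac{\beta_1}{1-m\beta_1}+(1-s)\frac{\beta_2}{1-m\beta_2}\tag{4.4}$$

*with $0<s<1$ and $\beta_1,\beta_2\in[0,1-\theta]$. Let $E_n$ be the subset of $E$ on which the fractional part of $n\nu\cdot x$ is less than $s$. Let $b_n$ equal $\beta_1$ on $E_n$, $\beta_2$ on $E\setminus E_n$, and $b$ elsewhere. Then, for every measurable $B\subset\Omega$ and $2\le p<\infty$,*

$$\liminf_{n\to\infty}\int_{E_n\cap B}|\eta_{b_n}|^p\,dx\ge s\Big(\frac{1-m\beta}{1-m\beta_1}\Big)^p\int_{E\cap B}|\eta_b|^p\,dx.$$

*Proof.* Put $\tilde\eta_n=\frac{1-mb}{1-mb_n}\eta_b$ and $f_n=b_n\tilde\eta_n-b\eta_b$. Then $\tilde\eta_n-\eta_b=mf_n$. By (4.4), $f_n=\rho(n\nu\cdot x)1_E\eta_b$ with a bounded periodic function $\rho$ of mean zero. Hence (4.3) and Lemma A.1 give

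$$\tilde\eta_n-\eta_0-T(b_n\tilde\eta_n)=(m-T)f_n\to0\quad\text{in }L^2.$$

As $b_n\le1-\theta$, it follows that $\tilde\eta_n-\eta_{b_n}\to0$ in $L^2$. We also have $1_{E_n}\rightharpoonup s1_E$ weakly-$*$. Pass to the limit with the Lipschitz integrand $\min(|\cdot|^p,M)$ in place of $|\cdot|^p$, and let $M\to\infty$. ∎

**Proposition 4.4.** *Let $p>2/(1-\sqrt{\theta_d})$ and $\eta_0\not\equiv0$. Let $B=\Omega$ or, if $h\in U$, let $B$ be any ball in $\Omega$. Then $\|\eta_b\|_{L^p(B)}$ is unbounded on the set of measurable functions $b:\Omega\to\{0,1-\theta\}$ that depend only on $\nu_0\cdot x$ and $\nu_1\cdot x$.*

*Proof.* Put $k=\sqrt{\theta_d}$ and describe $b$ by $a=(1-b)/(1-m_0b)$. This maps $[0,1-\theta]$ bijectively onto $[k^2,1]$, and

$$a=1-(1-m_0)\frac b{1-m_0b},\qquad\frac1a=1+(1-m_0)\frac b{1-b}.$$

Thus (4.4) prescribes the arithmetic mean of $a$ for $\nu=\nu_0$, and its harmonic mean for $\nu=\nu_1$.

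Let $M$ be the supremum of $\int_{\{a=k\}\cap B}|\eta_b|^p\,dx$ over all $a$ with values in $\{k^2,k,1\}$ that depend only on $\nu_0\cdot x$ and $\nu_1\cdot x$. We claim that $M>0$. Otherwise, for $a\equiv k$, the function $\eta_b$ vanishes in $B$. If $B\ne\Omega$, then $h\in U$, so $\eta_b$ is analytic and vanishes in all of $\Omega$. In either case (4.3) gives $\eta_0=0$, a contradiction.

Fix $1<r<1/k$ and apply Lemma 4.3 twice.

1. On $\{a=k\}$, laminate the values $k/r$ and $1$ with normal $\nu_1$. The fraction of $k/r$ is $s_1=(1-k)/(r-k)$.
2. On $\{a=k/r\}$, laminate the values $k$ and $k^2$ with normal $\nu_0$. The fraction of $k$ is $s_2=(1/r-k)/(1-k)$.

The result is again admissible in the definition of $M$. If $\beta$ and $\beta_1$ correspond to $k$ and $k/r$, the product of the two amplification factors is

$$\frac{1-\beta}{1-\beta_1}\cdot\frac{1-m_0\beta_1}{1-m_0\beta}=r.$$

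Therefore $M\ge\Lambda(r)M$, where

$$\Lambda(r)=r^ps_1s_2=r^{p-1}\frac{1-kr}{r-k},\qquad\Lambda(1)=1,\qquad\Lambda'(1)=p-\frac2{1-k}>0.$$

Choosing $r$ close to $1$ shows that $M=\infty$. A last lamination with normal $\nu_0$ replaces the value $k$ by $1$ and $k^2$. By Lemma 4.3 it retains a fixed positive fraction of the integral. ∎

*Proof of Theorem 4.1.*

*The upper bound.* Let $h\in U\setminus\{0\}$ and $v=L_{\mathbb C}^{-1}h$. Suppose that $\varepsilon(v)^D\equiv0$. Equilibrium then forces $\operatorname{div}v$ to be constant, so $v=(tI+W)x+x_0$ with $W$ skew. The matrix $tI+W$ is zero or has rank at least two. Since $v$ vanishes on $\Gamma_D$, we get $v=0$, a contradiction.

The pure shears span the deviators, so $\eta_0\not\equiv0$ for a suitable basis. Proposition 4.4 and (3.2) yield (4.2). Taking $h\in U_0$ and noting that $U_0\subset W_D^{-1,p}$ for every $p<\infty$, we obtain both upper bounds in (4.1).

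*The lower bound.* We use a Cayley transform, as in [11, 18]. By Theorem 1.1 of [15] there is $p_0\in(2,3]$ such that $L_{\mathbb C}:W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism for $2\le p\le p_0$. Equip $\mathbb S$ with the norm induced by $\mathbb C$. The complexification of $Q=I-2P$ is an isometry of $L^2$ and has a finite norm $M_0$ on $L^{p_0}$. Neither $p_0$ nor $M_0$ depends on $\theta$. Put

$$k=\sqrt\theta,\qquad s=\frac k{\max(1,\log M_0)},\qquad\frac1p=\frac{1-s}2+\frac s{p_0}.$$

Then $p-2\ge c\sqrt\theta$ with $c$ independent of $\theta$. By the Riesz–Thorin theorem, $\|Q\|_{L^p\to L^p}\le M_0^s\le \exp(k)$.

Let $\mathbb A\in\mathcal A$, $h\in W_D^{-1,p}$ and $v=L_{\mathbb A}^{-1}h$. The tensor $\mathbb M=k^{-1}\mathbb C^{-1}\mathbb A$ is self-adjoint for the chosen product and has spectrum in $[k,1/k]$. Thus $\mathbb K=(\mathbb M-I)(\mathbb M+I)^{-1}$ has norm at most $(1-k)/(1+k)\le \exp(-2k)$. We have $P\varepsilon(v)=\varepsilon(v)$ and $P\mathbb M\varepsilon(v)=k^{-1}\varepsilon(L_{\mathbb C}^{-1}h)$. Hence $\zeta=(\mathbb M+I)\varepsilon(v)$ satisfies

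$$\zeta-Q\mathbb K\zeta=\frac2k\,\varepsilon(L_{\mathbb C}^{-1}h).$$

The Neumann series converges in both $L^2$ and $L^p$. It bounds $\varepsilon(v)$ in $L^p$, and hence $v=L_{\mathbb C}^{-1}(L_{\mathbb C}v)$ in $W_D^{1,p}$, by $c\|h\|_{W_D^{-1,p}}$ uniformly in $\mathbb A$. Proposition 2.1(i) gives $\hat p\ge p$. Since $U\hookrightarrow W_D^{-1,p}$ for $p\le3$, also $p_B\ge p$. ∎

## 5. ROTATIONALLY SYMMETRIC INCLUSIONS

Theorem 3.5 also admits composites with a point singularity, in the spirit of [10, 22]. Let $B\Subset\Omega$ be a ball. After translation and scaling it is the unit ball. Write $r=|x|$ and $\hat x=x/r$, and let $\mathbb Q(x)$ be the orthogonal projection of $\mathbb S$ onto $\{\hat x\odot z:z\perp\hat x\}$. We put $\mathbb A=\mathbb C$ outside $B$ and, in $B$,

$$\mathbb A=\mathbb C-2\mu(1-\theta)\mathbb Q\quad(d=2),\qquad\mathbb A=\mathbb C_\infty+2\mu(1-\theta)\mathbb Q\quad(d=3).$$

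Fix a real spherical harmonic $Y$ of degree two with unit $L^2$-norm, and consider fields

$$v=f_1(r)Y\hat x+f_2(r)\nabla_SY,\tag{5.1}$$

where $\nabla_S$ is the gradient on the unit sphere. With $\mathsf D=r\,d/dr$, the radial, mixed and tangential blocks of $r\varepsilon(v)$ are

$$(\mathsf Df_1)Y,\qquad\tfrac12\big(f_1+(\mathsf D-1)f_2\big)\nabla_SY,\qquad f_1Y\,I+f_2\nabla_S^2Y.$$

We have $\Delta_SY=-2dY$. For $d=3$, the trace-free part of $\nabla_S^2Y$ has squared $L^2$-norm $12$. Split the strain into its trace, its radial deviator, its mixed block and, for $d=3$, its tangential deviator. For fields $v,\varphi$ of the form (5.1) with profiles $f,\phi$ this gives

$$\int_B\mathbb A\varepsilon(v):\varepsilon(\varphi)\,dx=\int_0^1W\mathsf L(\mathsf D)f\cdot\mathsf L(\mathsf D)\phi\ r^{d-3}\,dr,$$

where

$$\mathsf L(\alpha)=\begin{pmatrix}\alpha+1&-4\\ \alpha-1&4\\ 1&\alpha-1\end{pmatrix},\qquad W=\operatorname{diag}(\kappa,\mu,4\theta\mu)\qquad(d=2),$$

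$$\mathsf L(\alpha)=\begin{pmatrix}\alpha+2&-6\\ \alpha-1&3\\ 1&\alpha-1\\ 0&1\end{pmatrix},\qquad W=\operatorname{diag}\big(\kappa,\tfrac43\theta\mu,6\mu,24\theta\mu\big)\qquad(d=3).$$

The corresponding system of ordinary differential equations is

$$\mathsf L(2-d-\mathsf D)^TW\mathsf L(\mathsf D)f=0.\tag{5.2}$$

Its leading coefficient is invertible. Let $\Delta(\alpha)=\det\big(\mathsf L(2-d-\alpha)^TW\mathsf L(\alpha)\big)$.

**Lemma 5.1.** *Let $\Delta(\alpha)=0$ and $\operatorname{Re}\alpha>1-d/2$. Let $v_\alpha$ be a field (5.1) whose profile is the real part of a solution $r^\alpha f^0$ of (5.2). There is $h\in U_0$ such that $v=L_{\mathbb A}^{-1}h$ satisfies*

$$\|\varepsilon(v_\alpha)\|_{L^p(B)}\le c\|\varepsilon(v)\|_{L^p(B)}\quad(p\ge2),\qquad\|v_\alpha\|_{L^\infty(B)}\le c\|v\|_{L^\infty(B)},$$

*where infinite values are allowed.*

*Proof.* Let $n_d$ be the dimension of the space of harmonics of degree two. With normalized Haar measure, set

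$$\mathcal Ev=n_d\int_{O(d)}(Y\circ O^{-1},Y)_{L^2(\partial B)}\ O\,v(O^{-1}\cdot)\,dO.$$

By Schur's orthogonality relations and the expansion in vector spherical harmonics, $\mathcal E$ is the projection onto the fields (5.1). For $d=3$, the toroidal fields of degree two are annihilated because they have the opposite parity. The operator $\mathcal E$ is bounded on $H^1(B)$ and for both seminorms in the assertion. As $\mathbb A$ is $O(d)$-invariant, $\mathcal E$ is symmetric for the energy form on $B$.

Take $D=B$ in Lemma 3.1. The profiles of the fields in $\mathcal EX_{\mathbb A}$ solve (5.2), so this space has finite dimension. It contains $v_\alpha$. Indeed, $v_\alpha\in H^1(B)$, and by the symmetry of $\mathcal E$ it satisfies the weak equation for test functions supported in $B\setminus\{0\}$. These are dense in $H_0^1(B)$.

The linear space $\{\mathcal E(L_{\mathbb A}^{-1}h|_B):h\in U_0\}$ is dense in $\mathcal EX_{\mathbb A}$ and hence equal to it. Thus $v_\alpha=\mathcal E(L_{\mathbb A}^{-1}h|_B)$ for some $h\in U_0$. ∎

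Let $\mathcal S$ be the Beurling–Ahlfors transform of the plane, characterized by $\mathcal S\bar\partial=\partial$. We use the recent result $\|\mathcal S\|_{L^p\to L^p}=p-1$ for $p\ge2$ from the preprint [1]. It is needed only for the explicit lower bound in the next theorem.

**Theorem 5.2.** *Let $d=2$ and $K=(1+\sqrt{\theta_2})/(1-\sqrt{\theta_2})$. Let $p^*>2$ solve*

$$\frac{(p^*-1)(2p^*-1)}{p^*+1}=K.$$

*For every ball $B\Subset\Omega$,*

$$1+\sqrt K\ \le\ \sup\{p\ge2:\|\mathcal S^2\|_{L^p\to L^p}<K\}\ \le\ p_B\ \le\ p^*.$$

The outer bounds are $2+\sqrt{\theta_2}+O(\theta_2)$ and $2+\frac32\sqrt{\theta_2}+O(\theta_2)$. If $\|\mathcal S^2\|_{L^p\to L^p}$ equals $(p-1)(2p-1)/(p+1)$, as predicted by Conjecture 1.5 in [7], then $p_B=p^*$. We do not use that conjecture.

*Proof of Theorem 5.2.* The first inequality follows from [1].

*The upper bound.* The minors of $\mathsf L(\alpha)$ are $8\alpha$, $\alpha^2+3$ and $(\alpha-1)^2-4$. The Cauchy–Binet formula gives

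$$\Delta(\alpha)=4\mu\big[\theta(\kappa+\mu)(\alpha^2+3)^2-16(\kappa+\theta\mu)\alpha^2\big].$$

Hence there is a root $\alpha\in(0,1)$ with $4\alpha/(\alpha^2+3)=\sqrt{\theta_2}$. For this root,

$$\frac{(1+\alpha)(3+\alpha)}{(1-\alpha)(3-\alpha)}=K,$$

which means $p^*=2/(1-\alpha)$. A nonzero $v_\alpha$ has a nonzero strain that is homogeneous of degree $\alpha-1$ and therefore not in $L^{p^*}(B)$. Lemma 5.1 and (3.2) yield $p_B\le p^*$.

*The middle inequality.* We remove the compressibility by the shift of compliances from [8]. Let now $\mathbb A\in\mathcal A$ be arbitrary, $h\in U$, $v=L_{\mathbb A}^{-1}h$ and $\tau=\mathbb A\varepsilon(v)$. In a disc $B'$ with $B\Subset B'\Subset\Omega$ there is an Airy function $\Phi\in H^2(B')$ with $\tau=(\Delta\Phi)I-\nabla^2\Phi$. Since $\Delta\Phi=2\kappa\operatorname{div}v$, the field $v-\nabla\Phi/(2\kappa)$ is solenoidal, say equal to $(-\partial_2\Psi,\partial_1\Psi)$. Its strain is

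$$\varepsilon(v)^D+\frac{\tau^D}{2\kappa}=\mathbb T\tau^D.$$

Here $\mathbb T(x)$ is symmetric on the deviators, with spectrum in $[t_0,t_0/\theta_2]$ and $t_0=\frac1{2\mu}+\frac1{2\kappa}$.

Identify a deviator $\xi$ with $\xi_{11}+i\xi_{12}$. Then $\tau^D=-2\bar\partial^2\Phi$ and $\mathbb T\tau^D=2i\bar\partial^2\Psi$. For $t=t_0/\sqrt{\theta_2}$ and $f=t\Phi+i\Psi$ we find

$$2|\bar\partial^2f|=|(\mathbb T-t)\tau^D|\le K^{-1}|(\mathbb T+t)\tau^D|=2K^{-1}|\partial^2f|.$$

Thus $\bar\partial^2f=b\,\partial^2f$ with $|b|\le1/K$. After subtracting an affine function, $\|f\|_{H^2(B')}\le c\|h\|_U$.

Take $\zeta\in C_c^\infty(B')$ with $\zeta=1$ on $B$. The function $w=\bar\partial^2(\zeta f)$ satisfies

$$|w-b\,\mathcal S^2w|\le c\,(|f|+|\nabla f|)1_{B'}.$$

The right-hand side is bounded in every $L^p$, $p<\infty$, by $c\|h\|_U$. If $\|\mathcal S^2\|_{L^p\to L^p}<K$, the Neumann series in $L^2\cap L^p$ gives the same bound for $w$. It then holds for $\mathcal Sw$ and $\mathcal S^2w$, and hence for $\nabla^2\Phi$ and $\varepsilon(v)$ in $B$. Proposition 2.1(i) finishes the proof. ∎

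In three dimensions the loss of Lipschitz continuity reaches the displacement itself.

**Theorem 5.3.** *Let $d=3$, $\kappa\ge2\mu/3$ (nonnegative Poisson ratio) and $\theta\le1/70$. For every ball $B\Subset\Omega$ there is $h\in U_0$ with*

$$\sup_{g\in U_0}\|u'(g;h)\|_{L^\infty(B)}=\infty.$$

*Moreover, the set of points $x\in\Omega$ at which $g\mapsto u(g)(x)$ is Lipschitz on $U_0$ is meager.*

*Proof.* In lexicographic order, the minors of $\mathsf L(\alpha)$ are

$$9\alpha,\quad\alpha^2+\alpha+4,\quad\alpha+2,\quad(\alpha-1)^2-3,\quad\alpha-1,\quad1.$$

Put $y=\alpha^2+\alpha+4$ and $q=4\mu/(3\kappa)\le2$. The Cauchy–Binet formula gives

$$\frac{\Delta(\alpha)}{6\kappa\mu}=y^2-22\theta y+96\theta+q\theta(y-6)(y-12-4\theta)=:a_2y^2-a_1y+a_0.$$

Here $a_2\ge1$, $0<a_1\le59\theta$ and $96\theta\le a_0\le241\theta$. In particular $a_1^2<4a_0a_2$. There is thus a nonreal root $y$, and

$$|y|^2+\operatorname{Re}y=\frac{a_0+a_1/2}{a_2}\le271\theta<4.\tag{5.3}$$

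Since $(\alpha+\frac12)^2=y-\frac{15}4$ is not real, we can choose $\alpha=\alpha_1+i\alpha_2$ with $\alpha_1>-\frac12$ and $\alpha_2\ne0$. If $\alpha_1\ge0$, then $\operatorname{Re}y\ge4-\alpha_2^2$ and $|\operatorname{Im}y|\ge|\alpha_2|$, contrary to (5.3). Therefore $-\frac12<\operatorname{Re}\alpha<0$, and a nonzero $v_\alpha$ is unbounded. Lemma 5.1 and (3.2) prove the first assertion.

The set of points at which the Lipschitz constant is at most $n$ is closed in $\Omega$ by Proposition 2.2. By the first assertion it contains no ball. The union of these sets is thus meager. ∎

## 6. LOADS CLOSE TO A UNIFORM SHEAR

The tractions used so far may be very large, whereas second-order conditions concern a neighborhood of one control. We now give a local result. Let

$$\Omega=(0,1)^3,\qquad\Gamma_D=\partial\Omega\cap\{x_1=0\},\qquad N=\sqrt2\,e_1\odot e_2.$$

Let $\bar g\in U$ be the traction of the constant stress $\sigma_0N$. Its state is the simple shear $\bar u=\frac{\sigma_0}{\sqrt2\mu}x_1e_2$, whose strain lies on $\mathcal Y$. In this section the controls act on all of $\Gamma_N$.

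Let $\omega=(0,1)^2$ be the cross-section with coordinates $(x_1,x_3)$. Functions on $\omega$ are also regarded as functions on $\Omega$. The nonlinear part of (2.4) is unbounded, so the proof of Theorem 3.2 does not apply to it. We use planar unique continuation instead.

**Lemma 6.1.** *For every measurable $E\subset\omega$ there are $h_n\in U$ such that $\sqrt2\,N:\varepsilon(u'(\bar g;h_n))\to1_E-1_{\omega\setminus E}$ in measure.*

*Proof.* Put $\beta(s)=s-(1-\theta)s^+$. Let $v\in H^1(\omega)$ solve

$$\partial_1\beta(\partial_1v)+\partial_3^2v=0,\tag{6.1}$$

with $v=0$ on $\{x_1=0\}$, flux $q\in L^2(0,1)$ on $\{x_1=1\}$, and zero flux on the other sides. By (2.4),

$$F'(\varepsilon(\bar u);\varepsilon(ve_2))=2\mu\big(\beta(\partial_1v)e_1+\partial_3v\,e_3\big)\odot e_2.$$

This stress is divergence free and has a traction $h\in U$; on the faces $x_2\in\{0,1\}$ this follows from $\nabla v\in L^2(\omega)$. Hence $u'(\bar g;h)=ve_2$ and $\sqrt2N:\varepsilon(ve_2)=\partial_1v$.

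Let $D\Subset\omega$ be a finite union of discs with disjoint closures, and let $\varsigma:D\to\{\pm1\}$ be constant on each disc. As in Corollary 3.3, it suffices to choose $q$ so that $\|\partial_1v-\varsigma\|_{L^2(D)}$ is arbitrarily small.

Let $\mathcal M$ be the set of measurable symmetric $2\times2$ matrix fields on $\omega$ that have spectrum in $[\theta,1]$ and equal $\operatorname{diag}(\beta(\varsigma)/\varsigma,1)$ in $D$. Under H-convergence, $\mathcal M$ is a compact metrizable space, and convergence in measure implies H-convergence ([3], Chap. 1). Let $v_M(q)$ solve $\operatorname{div}M\nabla v=0$ with the boundary conditions above.

For fixed $q$, the map $M\mapsto\nabla v_M(q)|_D$ is continuous from $\mathcal M$ to $L^2(D)$. Indeed, H-convergence gives weak convergence in $H^1(\omega)$. The coefficients are fixed constants on each disc, so the gradients converge locally uniformly in $D$. By Meyers' interior estimate [22], they are bounded in $L^s(D)$ for some $s>2$.

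Planar equations with bounded measurable elliptic coefficients have the unique continuation property [2]. The proof of Lemma 3.1 therefore applies to every $M\in\mathcal M$ and to the local solution $\varsigma x_1$. Given $\delta>0$, compactness provides finitely many $q_i$ and a continuous partition of unity $(\rho_i)$ on $\mathcal M$ such that

$$\|\partial_1v_M(q_i)-\varsigma\|_{L^2(D)}<\delta\qquad\text{whenever }\rho_i(M)>0.$$

Modify (6.1) by replacing $\beta(s)$ with $s\beta(\varsigma)/\varsigma$ in $D$, and with $s-(1-\theta)(s-\delta)^+=:a_\delta(s)s$ outside $D$. The function $a_\delta$ is continuous with values in $[\theta,1]$. By strong monotonicity, the modified problem has a solution $\tilde v(q)$ that depends continuously on $q$ in $H^1(\omega)$. It equals $v_{M(q)}(q)$, where $M(q)\in\mathcal M$ is given by $\operatorname{diag}(a_\delta(\partial_1\tilde v(q)),1)$ outside $D$. Thus $q\mapsto M(q)$ is continuous.

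By Brouwer's theorem there is $q$ with $q=\sum_i\rho_i(M(q))q_i$. Linearity of $v_M$ gives $\|\partial_1\tilde v(q)-\varsigma\|_{L^2(D)}<\delta$. The flux residual of $\tilde v(q)$ in (6.1) is bounded by $\delta$ outside $D$ and by $|\partial_1\tilde v(q)-\varsigma|$ in $D$. Strong monotonicity yields $\|\nabla(v-\tilde v(q))\|_{L^2}\le c\delta$. ∎

**Theorem 6.2.** *In the setting of this section, let $p>2/(1-\sqrt\theta)$. Let $f:U\to V'$ be continuous with $N:\varepsilon(L_{\mathbb C}^{-1}f(\bar g))\not\equiv0$. For every $M>0$, each neighborhood of $\bar g$ in $U$ contains an open ball $\mathcal O$ such that*

$$\|\varepsilon(L_{\mathbb A}^{-1}f(g))\|_{L^p(\Omega)}>M\qquad\text{for all }g\in\mathcal O\text{ and }\mathbb A\in\mathcal A(g).$$

*Proof.* Proposition 4.4 provides $E\subset\omega$ such that $b=(1-\theta)1_E$ satisfies $\|\varepsilon(L_{\mathbb A_b}^{-1}f(\bar g))\|_{L^p}>M$. Take $h_n$ from Lemma 6.1. Choose $t_n>0$ sufficiently small, and then sufficiently small balls $\mathcal O_n$ centered at $\bar g+t_nh_n$. By Proposition 2.1, we can arrange that every sequence $g_n\in\mathcal O_n$ converges to $\bar g$ and satisfies

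$$\varepsilon(u(g_n))=\varepsilon(\bar u)+t_n\zeta_n,\qquad\|\zeta_n-\varepsilon(u'(\bar g;h_n))\|_{L^2}\to0,\qquad t_n\|\zeta_n\|_{L^2}^2\to0.$$

Since $0\le|N+\xi|-1-N:\xi\le|\xi|^2/2$ for all $\xi\in\mathbb S$, it follows that

$$\frac{2\mu|\varepsilon(u(g_n))^D|-\sigma_0}{t_n}\to\sqrt2\mu\,(1_E-1_{\omega\setminus E})\quad\text{in measure}.$$

By (2.3), every choice of $\mathbb A_n\in\mathcal A(g_n)$ therefore converges in measure to $\mathbb A_b$. Proposition 2.1(iii) and Fatou's lemma give $\liminf_n\|\varepsilon(L_{\mathbb A_n}^{-1}f(g_n))\|_{L^p}>M$. As $g_n$ and $\mathbb A_n$ were arbitrary, $\mathcal O_n$ has the required property for large $n$. ∎

**Corollary 6.3.** *In the same setting, let $p>2/(1-\sqrt\theta)$ and let $\mathcal N$ be a neighborhood of $\bar g$ in $U$.*

(i) *The map $g\mapsto u(g)$ is not Lipschitz from $\mathcal N$ to $W_D^{1,p}$.*

(ii) *For every $M>0$ there are $g_d\in\mathcal N$ and $\gamma>0$ with the following property. All global minimizers of*

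$$\tfrac12\|u(g)\|_{L^2(\Omega)}^2+\tfrac\gamma2\|g-g_d\|_U^2$$

*belong to $\mathcal N$, and all their C-stationary adjoint displacements $w$ satisfy $\|\varepsilon(w)\|_{L^p(\Omega)}>M$.*

*Proof.* For (i), apply Theorem 6.2 with $f\equiv\bar g$, for which $L_{\mathbb C}^{-1}\bar g=\bar u$, and use Proposition 2.1(ii).

For (ii), take $f(g)=(u(g),\cdot)$. Testing with $\bar u$ gives

$$\sigma_0\int_\Omega N:\varepsilon(L_{\mathbb C}^{-1}f(\bar g))\,dx=\|\bar u\|_{L^2}^2>0,$$

so Theorem 6.2 applies. Let $g_d$ be the center of $\mathcal O$. Global minimizers exist ([5], Prop. 2.6) and satisfy $\gamma\|g-g_d\|_U^2\le\|u(g_d)\|_{L^2}^2$. They thus lie in $\mathcal O$ for large $\gamma$. Lemma A.2 concludes the proof. ∎

**Remark 6.4.** If $\theta<1/9$, then $1/\sqrt\theta>2/(1-\sqrt\theta)$. By Remark 4.2, the norm of the adjoint stress that [5] assumes to be finite then has no uniform bound near $\bar g$. We prove the absence of a bound; we do not exhibit a single control at which this norm is infinite. The sufficiency theorems of [5] are not contradicted.

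## APPENDIX A. AUXILIARY RESULTS

**Lemma A.1.** *Let $T$ and $m(\nu)$ be as in Section 4. Let $\rho$ be bounded and periodic with mean zero, and put $\rho_n(x)=\rho(n\nu\cdot x)$. Then $(T-m(\nu))(\rho_nf)\to0$ in $L^2(\Omega)$ for every $f\in L^2(\Omega)$.*

*Proof.* By density we may assume $f\in C_c^\infty(\Omega)$. Write $N=z\odot\nu+\mathbb C^{-1}\Theta$ with $\Theta\nu=0$. If $\varrho$ is a periodic primitive of $\rho$, then

$$\rho_nf\,z\odot\nu=\varepsilon\big(n^{-1}\varrho(n\nu\cdot x)fz\big)+O(1/n).$$

Hence $P$ reproduces this field up to $O(1/n)$ in $L^2$. On the other hand,

$$(\rho_nf\Theta,\varepsilon(\varphi))=-(\rho_n\Theta\nabla f,\varphi)\qquad\forall\varphi\in V.$$

The field $\rho_n\Theta\nabla f$ tends to zero weakly in $L^2$ and hence strongly in $V'$. Thus $P(\rho_nf\,\mathbb C^{-1}\Theta)\to0$ in $L^2$. Taking the product with $N$ proves the claim. ∎

For an objective $J$, the C-stationarity system of [16] involves $\Upsilon=(\upsilon,\zeta)$, $w\in V$ and a scalar multiplier $\beta$. Apart from the gradient equation, it reads

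$$\begin{gathered}\upsilon=\mathbb C(\varepsilon(w)-\xi),\qquad\zeta=-k_1\xi,\qquad\xi=\lambda\mathcal D\Upsilon+\beta\mathcal D\Sigma,\qquad(\upsilon,\varepsilon(\cdot))=\partial_uJ,\\ \lambda\,\mathcal D\Sigma:\mathcal D\Upsilon=0,\qquad\beta(|\mathcal D\Sigma|-\sigma_0)=0,\qquad\beta\,\mathcal D\Sigma:\mathcal D\Upsilon\ge0.\end{gathered}\tag{A.1}$$

The optimality system (4.8) of [5] implies (A.1).

**Lemma A.2.** *If (A.1) holds at the control $g$, then $\upsilon=\mathbb A\varepsilon(w)$ and $w=L_{\mathbb A}^{-1}\partial_uJ$ for some $\mathbb A\in\mathcal A(g)$.*

*Proof.* Eliminating $\xi$ gives $\upsilon=\mathbb C_\infty\varepsilon(w)+(1-\theta)\mathcal D\Upsilon$ and

$$(1+(2\mu+k_1)\lambda)\mathcal D\Upsilon+(2\mu+k_1)\beta\,\mathcal D\Sigma=2\mu\,\varepsilon(w)^D.$$

Where $|\mathcal D\Sigma|<\sigma_0$, we have $\lambda=\beta=0$ and $\upsilon=\mathbb C\varepsilon(w)$. Elsewhere put $N=\mathcal D\Sigma/\sigma_0$. Where $\lambda>0$, we have $\mathcal D\Upsilon\perp N$, and (2.1) and (2.3) give $\upsilon=DF(\varepsilon(u))\varepsilon(w)$. On the remaining set $\varepsilon(u)\in\mathcal Y$, and the sign condition yields $\mathcal D\Upsilon=2\mu(\mathbb P-tN\otimes N)\varepsilon(w)$ with a measurable $t\in[0,1]$. ∎

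## REFERENCES

[1] A. Agazzi, K. Astala, R. Bañuelos *et al.*, Sharp higher integrability theory, Part I: The $L^p$-norm of the Beurling–Ahlfors transform. Preprint arXiv:2609.28311 (2026).

[2] G. Alessandrini, Strong unique continuation for general elliptic equations in 2D. *J. Math. Anal. Appl.* **386** (2012) 669–676.

[3] G. Allaire, Shape Optimization by the Homogenization Method. Springer, New York (2002).

[4] K. Astala, Area distortion of quasiconformal mappings. *Acta Math.* **173** (1994) 37–60.

[5] T. Betz and C. Meyer, Second-order sufficient optimality conditions for optimal control of static elastoplasticity with hardening. *ESAIM: COCV* **21** (2015) 271–300.

[6] M. Bulíček, L. Diening and S. Schwarzacher, Existence, uniqueness and optimal regularity results for very weak solutions to nonlinear elliptic systems. *Anal. PDE* **9** (2016) 1115–1151.

[7] A. Carbonaro, O. Dragičević and V. Kovač, Sharp $L^p$ estimates of powers of the complex Riesz transform. arXiv:2109.08369.

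[8] A.V. Cherkaev, K.A. Lurie and G.W. Milton, Invariant properties of the stress in plane elasticity and equivalence classes of composites. *Proc. R. Soc. Lond. A* **438** (1992) 519–529.

[9] C. Christof and G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. *Appl. Math. Optim.* **81** (2020) 23–62.

[10] E. De Giorgi, Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Boll. Un. Mat. Ital.* **1** (1968) 135–137.

[11] D.J. Eyre and G.W. Milton, A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.* **6** (1999) 41–47.

[12] C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh Sect. A* **125** (1995) 31–61.

[13] D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **20** (2003) 889–909.

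[14] K. Gröger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.* **283** (1989) 679–687.

[15] R. Herzog, C. Meyer and G. Wachsmuth, Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions. *J. Math. Anal. Appl.* **382** (2011) 802–813.

[16] R. Herzog, C. Meyer and G. Wachsmuth, C-stationarity for optimal control of static plasticity with linear kinematic hardening. *SIAM J. Control Optim.* **50** (2012) 3052–3082.

[17] R. Herzog, C. Meyer and G. Wachsmuth, B- and strong stationarity for optimal control of static plasticity with hardening. *SIAM J. Optim.* **23** (2013) 321–352.

[18] T. Iwaniec and C. Sbordone, Quasiharmonic fields. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **18** (2001) 519–572.

[19] P.D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. *Comm. Pure Appl. Math.* **9** (1956) 747–766.

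[20] F. Leonetti and V. Nesi, Quasiconformal solutions to certain first order systems and the proof of a conjecture of G.W. Milton. *J. Math. Pures Appl.* **76** (1997) 109–124.

[21] B. Malgrange, Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* **6** (1956) 271–355.

[22] N.G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **17** (1963) 189–206.

[23] V. Nesi, M. Palombaro and M. Ponsiglione, Gradient integrability and rigidity results for two-phase conductivities in two dimensions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **31** (2014) 615–638.
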